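# Online Model Selection Against the Median Run

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model selection with bandit feedback in stochastic environments, when nothing is known about the regret of the base learners. Existing meta-learners turn a realized regret of $d\sqrt T$ into $d^2\sqrt T$, even in *self* model selection, where the base learners are independent copies of one algorithm. We determine when this square can be avoided. A simple form of regret balancing competes linearly with the *median* realized regret in the pool, whatever its growth rate. More generally, one can compete linearly with the best set in a given family of sets of base learners if and only if these sets pairwise intersect. The optimal factor is then, up to logarithms, the square root of a randomized query complexity. For self model selection this gives a sharp threshold: the square can be avoided exactly when a single run is good with probability $p>1/2$. Above the threshold, we identify the optimal factor up to an absolute constant, and nearly attain it without knowing $p$.

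## 1 INTRODUCTION

In online model selection, a meta-learner divides its rounds among several base learners and tries to do about as well as the good ones. Pacchiano, Dann and Gentile (2024) showed that "good" can be measured by *realized* regret. Given $M$ base learners, their algorithms D³RB and ED²RB guarantee

$$\mathrm{Reg}(T)=\tilde O\big(dM\sqrt T+d^2\sqrt{MT}\big),\tag{1}$$

where $d\ge1$ is the smallest realized regret coefficient in the pool and $\tilde O$ hides logarithmic factors. With this benchmark it makes sense to fill the pool with copies of a single unreliable algorithm, a task they call self model selection and study experimentally. Afshar and Pacchiano (2025) derived the corresponding guarantee: if one run has coefficient at most $d$ with probability $p$, then (1) holds with high probability once there are enough copies.

This resembles the usual amplification of a randomized algorithm by repetition, except that the coefficient is squared along the way. The square is known to be necessary when competing with the best of several different algorithms (Marinov and Zimmert, 2021). Yet a pool of copies typically contains many good runs, and (1) uses only one of them. This leads to our question: *how many base learners must be good, and which ones, for their unknown regret to be matched without squaring?*

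A small example suggests the answer. With two base learners, the one that falls behind may be stuck, or it may be paying for exploration that will soon reveal a better policy. Nothing tells the meta-learner how long to wait. With three base learners of which two are good, it is enough to keep *any* two of them moving, since one of these is good and will find the better policy in time. If two have fallen far behind, then again one of them is good, so the benchmark is large and further waiting is affordable.

In this work, we develop this observation into three results.

- **The median can be matched.** We obtain regret $2M\rho+\tilde O(\sqrt{MT})$, where $\rho$ is the median realized regret of the base learners. In terms of the median coefficient $d$, this is at most $4d\sqrt{MT}+\tilde O(\sqrt{MT})$, and the factor $\sqrt M$ multiplying $d$ is optimal.
- **Intersection is necessary and sufficient.** For any family of candidate good sets, we determine the optimal factor up to logarithms. It is of order $\sqrt q$, where $q$ is a query complexity that is finite exactly when the sets pairwise intersect.
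- **Self model selection has a threshold at $p=1/2$.** For $p\le1/2$ the square is unavoidable. For $p>1/2$, the optimal factor in front of $d\sqrt T$ at confidence $1-\delta$ is of order $\sqrt{1+\ln(1/\delta)/I(p)}$, where $I(p)=-\ln(4p(1-p))$.

## 2 SETUP AND NOTATION

We adopt the protocol of Pacchiano et al. (2024). Each policy $\pi$ in a class $\Pi$ has an unknown value $v^\pi\in[0,1]$, and $v^\star=\max_\pi v^\pi$. Playing $\pi$ produces a fresh context and a reward in $[0,1]$, drawn from a fixed distribution under which the reward has mean $v^\pi$. This covers multi-armed bandits, contextual bandits and episodic reinforcement learning.

**Base learners.** In round $t$, the meta-learner picks a base learner $i_t$, plays its policy, and returns the observation to that learner only. We can therefore draw in advance an independent stand-alone *run* of each base learner, and regard the meta-learner as revealing these runs one step at a time.

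Let $\pi^i_{(\ell)}$ be the $\ell$-th policy in run $i$, and let $U_i(n)$ be the sum of its first $n$ rewards. Let $n^i_t$ count the plays of $i$ up to round $t$. The realized regrets are

$$R_i(n)=\sum_{\ell=1}^n\big(v^\star-v^{\pi^i_{(\ell)}}\big),\qquad \mathrm{Reg}(T)=\sum_iR_i(n^i_T).$$

Each $R_i$ is nondecreasing, with increments at most one. An *instance* consists of an environment and a pool of base learners.

### 2.1 Model Selection Against Sets of Learners

**Definition 2.1** (regret coefficients). The coefficients of run $i$ and of a family $\mathcal Q$ of nonempty subsets of $[M]$ are

$$d^i_T=\max_{1\le n\le T}\frac{R_i(n)}{\sqrt n},\qquad d^{\mathcal Q}_T=\min_{Q\in\mathcal Q}\max_{i\in Q}d^i_T.$$

Here $d^i_T$ is the monotonic regret coefficient of Pacchiano et al. (2024) at internal time $T$, without their floor $d_{\min}$. The benchmark $d^{\mathcal Q}_T$ is small when all learners in some set of the family are good.

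A family of finite sets is a *quorum system* if every two of its members, called *quorums*, intersect. The following quantity measures how hard it is to exploit this property.

**Definition 2.2** (query complexity). For two families $\mathcal P,\mathcal Q$, consider randomized algorithms that adaptively read bits of $x\in\{0,1\}^M$ and must output

- $1$ with probability at least $2/3$, if $x$ is all ones on some member of $\mathcal P$;
- $0$ with probability at least $2/3$, if $x$ is all zeros on some member of $\mathcal Q$.

We denote by $q(\mathcal P,\mathcal Q)$ the least worst-case number of bits such an algorithm reads, and write $q(\mathcal Q)=q(\mathcal Q,\mathcal Q)$.

The two requirements conflict exactly when a member of $\mathcal P$ is disjoint from a member of $\mathcal Q$, in which case $q(\mathcal P,\mathcal Q)=\infty$. Thus $q(\mathcal Q)$ is finite if and only if $\mathcal Q$ is a quorum system.

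### 2.2 Running Examples

**The best learner.** If $\mathcal Q$ consists of all singletons, we obtain the usual model selection benchmark. Here $q(\mathcal Q)=\infty$ for $M\ge2$.

**The $k$-th best learner.** If $\mathcal Q$ consists of all sets of size $k$, then $d^{\mathcal Q}_T$ is the $k$-th smallest coefficient. This is a quorum system when $k>M/2$. For $k\ge 2M/3$, reading one random bit shows that $q(\mathcal Q)=1$.

For the median, $M=2k-1$, we have $k/3\le q(\mathcal Q)\le M$. Indeed, on an input with exactly $k$ ones, flipping any of them changes the required answer, so each must be read with probability at least $1/3$.

**Several algorithms with several seeds.** Let a quorum contain a majority of the seeds of each of a majority of the algorithms. Such sets intersect, although they may contain only about a quarter of the pool.

## 3 QUORUM REGRET BALANCING

We present two algorithms, followed by a lower bound that applies to all meta-learners. Both algorithms maintain a lower confidence bound on $v^\star$. Given $\delta\in(0,1)$ and positive weights $w_i$ summing to one, let $\beta_i(0)=0$ and

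$$\beta_i(n)=\sqrt{\frac n2\ln\frac{2n(n+1)}{w_i\delta}},\qquad \hat v_t=\max\Big\{0,\ \max_i\max_{1\le n\le n^i_t}\frac{U_i(n)-\beta_i(n)}{n}\Big\}.$$

For a finite pool we always take $w_i=1/M$. We collect logarithmic terms in $\lambda_M=1+\sqrt{2\ln(2MT(T+1)/\delta)}$, so that

$$2\beta_i(n)+1\le\lambda_M\sqrt n\qquad\text{if } 1\le n\le T\text{ and }w_i\ge1/M.\tag{2}$$

### 3.1 Balancing Through Majorities

Our first algorithm, Quorum Regret Balancing (QRB), gives each learner a potential based on the regret it has provably incurred. It selects a quorum with small potentials, and plays the member that has received the fewest rounds relative to its weight.

> **Algorithm 1: QRB**
>
> **Input:** quorum system $\mathcal Q$, weights $w$, failure probability $\delta$, switch $\sigma\in\{0,1\}$.
>
> **For** $t=1,2,\dots$, writing $n_i=n^i_{t-1}$:
>
> 1. Set $\phi^i_t=\dfrac1{w_i}\Big(\big[n_i\hat v_{t-1}-U_i(n_i)-\beta_i(n_i)\big]_++\sigma\big(2\beta_i(n_i)+1\big)\Big)$.
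> 2. Pick a quorum $Q_t\in\arg\min_{Q\in\mathcal Q}\max_{i\in Q}\phi^i_t$.
> 3. Play $i_t\in\arg\min_{i\in Q_t}n_i/w_i$.

The setting $\sigma=1$ is needed only for the infinite pool of Section 4.

**Theorem 3.1.** *Let $M=2k-1$, and run QRB with $\sigma=0$ on the family $\mathcal Q$ of all sets of size $k$. Let $\rho_T$ be the median of $R_1(n^1_T),\dots,R_M(n^M_T)$. With probability at least $1-\delta$, for all $T$ and $i$,*

$$n^i_T\le\lceil T/k\rceil,\qquad R_i(n^i_T)\le2\rho_T+2\lambda_M\sqrt{n^i_T},$$

*and consequently*

$$\mathrm{Reg}(T)\le2M\rho_T+2\lambda_M\sqrt{MT}\le\big(4d^{\mathcal Q}_T+2\lambda_M\big)\sqrt{MT}.$$

No regret rate enters the algorithm. If most runs satisfy $R_i(n)\le Cn^\alpha$ for unknown $C$ and $\alpha\in[0,1]$, then $2M\rho_T=O(CM^{1-\alpha}T^\alpha)$.

The bound for individual learners can also improve on $\sqrt T$. If learner $i$ is stuck, meaning $R_i(n^i_T)\ge\Delta n^i_T$, it gives $R_i(n^i_T)\le4\rho_T+4\lambda_M^2/\Delta$. Hence the total regret is logarithmic when most runs have logarithmic regret and the others are stuck.

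### 3.2 Balancing Through Probing

When $q(\mathcal Q)$ is small, most of the pool need not be played at all. Our second algorithm, Quorum Probing (QP), lets a query algorithm choose which learners to examine. Set

$$P=2\lceil\log_2T\rceil+1,\qquad L=\lceil18\ln(2P/\delta)\rceil,$$

and let $\mathcal T$ be the majority vote of $L$ independent executions of an algorithm attaining $q(\mathcal Q)$. Below, $n_i$ and $\hat v$ denote current values.

> **Algorithm 2: QP**
>
> **Input:** quorum system $\mathcal Q$, horizon $T$, failure probability $\delta$.
>
> Initialize $\hat d=1$, $h=1$, $v=0$. Stop as soon as $T$ rounds have been played.
>
> **For** phases $1,\dots,P$:
>
> 1. Run $\mathcal T$ with fresh randomness. When it asks for bit $i$, play learner $i$ as long as $n_i<h$ and $n_iv-U_i(n_i)\le\hat d\sqrt{n_i}$. Then answer $1$ if $n_i=h$, and $0$ otherwise.
> 2. If $\mathcal T$ outputs $1$, set $v\leftarrow\hat v$ and $h\leftarrow\min\{2h,T\}$. Otherwise set $\hat d\leftarrow2\hat d$.
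>
> Play any remaining rounds arbitrarily.

**Theorem 3.2.** *For every quorum system $\mathcal Q$ on $[M]$, with probability at least $1-2\delta$, QP satisfies*

$$\mathrm{Reg}(T)\le5\big(d^{\mathcal Q}_T+\lambda_M\big)\sqrt{PL\,q(\mathcal Q)\,T}=\tilde O\Big(\big(d^{\mathcal Q}_T+1\big)\sqrt{q(\mathcal Q)\,T}\Big).$$

### 3.3 Lower Bounds

For $d>0$, $B\ge1$ and $N\in\mathbb N\cup\{\infty\}$, define

$$\Psi(d,B,N)=\min\Big\{\frac T2,\ \frac{d^2T}{16B},\ \frac{d\sqrt{NT}}4\Big\}.$$

All our lower bounds allow the meta-learner to randomize, and to know $T$ and the code of the base learners.

**Theorem 3.3.** *Suppose a meta-learner has $\mathrm{Reg}(T)\le B$ with probability at least $2/3$ on every instance where $d^{\mathcal P}_T=0$ almost surely. Then, for every $d>0$, there is an instance where $d^{\mathcal Q}_T\le d$ almost surely and*

$$\mathbb P\Big(\mathrm{Reg}(T)\ge\Psi\big(d,B,q(\mathcal P,\mathcal Q)\big)\Big)>1/3.$$

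**Corollary 3.4.** *Let $1\le B\le T/4$. If a meta-learner has $\mathrm{Reg}(T)\le Kd^{\mathcal Q}_T\sqrt T+B$ with probability at least $2/3$ on every instance, then*

$$K\ge\tfrac18\sqrt{\min\{q(\mathcal Q),\,T/(4B)\}}.$$

### 3.4 Discussion and Comparison with Earlier Work

Fix $\mathcal Q$, take $T$ large, and allow an additive term $B=\tilde O(\sqrt T)$. For a quorum system, Theorem 3.2 and Corollary 3.4 show that the optimal factor $K$ is $\sqrt{q(\mathcal Q)}$ up to logarithms. For the median, Theorem 3.1 removes the logarithms and the optimal factor is $\Theta(\sqrt M)$. For any family containing two disjoint sets, the worst-case regret is at least $\min\{T,d^2\sqrt T\}$ up to logarithms.

The median is a less demanding benchmark than the best learner, so Theorem 3.1 does not imply (1). In fact, the two guarantees cannot be combined. To see this, let $M\ge3$ and apply Theorem 3.3 with $\mathcal P$ the singletons and $\mathcal Q$ the majorities. Every meta-learner satisfying (1), including D³RB and ED²RB, then pays the square *even against the median*. Our bounds thus require a different algorithm.

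Regret balancing was developed by Abbasi-Yadkori et al. (2020) and Pacchiano et al. (2020), who take regret bounds as input. Corral (Agarwal et al., 2017) also has a quadratic dependence on an unknown coefficient. Our potentials and our doubling test adapt those of ED²RB and D³RB, and the comparison of learners at equal internal times appears in Bibaut et al. (2020). The two-environment argument behind the term $d^2T/B$ is in the spirit of Lattimore (2015) and Marinov and Zimmert (2021). We add a delayed signal to it, which turns a meta-learner into a query algorithm.

Using intersecting majorities to amplify confidence at an unknown accuracy is a classical idea in estimation (Nemirovsky and Yudin, 1983; Hsu and Sabato, 2016). There, every run is completed and the bad ones are discarded afterwards. Here, completing a bad run can cost linear regret, so it has to be paused while the accuracy is still unknown. Quorum systems come from distributed computing (Garcia-Molina and Barbara, 1985), and $q(\mathcal Q)$ is a bounded-error promise version of their probe complexity (Peleg and Wool, 2002). We know of no earlier connection between these notions and model selection.

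## 4 SELF MODEL SELECTION

We now give the meta-learner unlimited independent copies of one base learner. For $p\in(0,1)$, the *$p$-quantile* of $X$ is the least $z$ with $\mathbb P(X\le z)\ge p$. Let $r_p(n)$ and $d_p$ be the $p$-quantiles of $R_1(n)$ and $d^1_T$ in the environment at hand. The meta-learner knows neither. Recall that $I(p)=-\ln(4p(1-p))$.

**A given quantile.** Above one half, it suffices to apply Theorem 3.1 to enough copies.

**Theorem 4.1.** *Let $p>1/2$, and let $M=2k-1$ be the least odd integer with $M\ge2\ln(1/\delta)/I(p)$. For each $T$, with probability at least $1-2\delta$, the algorithm of Theorem 3.1 on $M$ copies satisfies both*

$$\mathrm{Reg}(T)\le2M\,r_p(\lceil T/k\rceil)+2\lambda_M\sqrt{MT}\quad\text{and}\quad\mathrm{Reg}(T)\le(4d_p+2\lambda_M)\sqrt{MT}.$$

**Theorem 4.2.** *Let $\delta<1/4$ and $B\ge1$. Set $N=\lceil\ln(1/(4\delta))/I(p)\rceil$ if $p>1/2$, and $N=\infty$ if $p\le1/2$. Suppose a meta-learner has $\mathrm{Reg}(T)\le B$ with probability at least $1-\delta$ whenever $d_p=0$. Then, for every $d>0$, there is an instance with $d_p\le d$ on which*

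$$\mathbb P\big(\mathrm{Reg}(T)\ge\Psi(d,B,N)\big)>\delta.$$

*In particular, for $B\le T/4$, a guarantee $\mathrm{Reg}(T)\le Kd_p\sqrt T+B$ at confidence $1-\delta$ requires $K\ge\frac18\sqrt{\min\{N,T/(4B)\}}$.*

**All quantiles above one half.** To avoid choosing $p$, we turn a sequential test for the bias of a coin, in the style of Darling and Robbins (1967), into a quorum system on $\mathbb N$. For $j\ge0$ and $S\subseteq\mathbb N$, let

$$m_j=2^j\lceil8\ln(2/\delta)\rceil,\qquad h_j=\tfrac12\sqrt{m_0m_j(j+1)},\qquad W_j(S)=2\,|S\cap[m_j]|-m_j.$$

A finite set $S$ belongs to $\mathcal Q_{\rm seq}$ if, for some $j$,

$$W_j(S)\ge h_j\quad\text{and}\quad W_\ell(S)>-h_\ell\ \text{ for all }\ell<j.\tag{3}$$

Block $0$ is $[m_0]$, and block $j\ge1$ is $[m_j]\setminus[m_{j-1}]$. We spread total weight $1/((j+1)(j+2))$ uniformly over block $j$. With $\sigma=1$ we have $\phi^i_t\ge1/w_i$. Only finitely many potentials therefore lie below any level, and the minimum in step 2 of QRB is attained.

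**Theorem 4.3.** *Run QRB on $\mathcal Q_{\rm seq}$ with these weights and $\sigma=1$. For each $T$ and each $p>1/2$, with probability at least $1-2\delta$,*

$$\mathrm{Reg}(T)\le6\big(d_p+\lambda_{\bar M}\big)\sqrt{\bar MT},\qquad\text{where }\ \bar M=O\Big(\frac{\ln(2/\delta)}{(2p-1)^2}\,\ln^3\frac2{2p-1}\Big).$$

**Discussion.** Let $p>1/2$ and $\delta\le1/8$. Applying Theorem 4.1 with $\delta/2$ uses $M\le2+2\ln(2/\delta)/I(p)\le10N$ copies. For large $T$, with an additive $\tilde O(\sqrt T)$ allowed, the optimal factor thus lies between $\sqrt N/8$ and $13\sqrt N$. Since $I(p)\sim(2p-1)^2$ near the threshold, Theorem 4.3 loses only a factor $O(\ln^{3/2}\frac2{2p-1})$ there, and its sole input is $\delta$.

These results replace the $d_p^2$ of Afshar and Pacchiano (2025) by $d_p$ for every $p>1/2$, and show that this is impossible for $p\le1/2$. Copies have also been used to strengthen bounds that hold in expectation. Arora et al. (2021) build confidence bounds from the median reward of several copies, but need a known regret bound. Cutkosky et al. (2020) allow an unknown bound $Cn^\alpha$, with a dependence $C^{1/\alpha}$. For a single base algorithm, Theorem 4.1 makes the latter dependence linear, since $r_{3/4}(n)\le4\,\mathbb E R_1(n)$.

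## 5 CONCLUSIONS

We showed that the squared coefficient in data-driven model selection is forced exactly when the benchmark contains two disjoint sets of base learners. Otherwise a linear guarantee is possible, at a price set by query complexity. In particular, an unknown regret bound that holds for more than half of the runs can be amplified to high probability, and one half is the exact limit.

We have not optimized the additive noise terms or evaluated the algorithms empirically. It also remains open whether the factor $\sqrt{PL}$ in Theorem 3.2 and the logarithmic cost of adapting to $p$ can be removed.

# Appendix

## A ANALYSIS SHARED BY BOTH ALGORITHMS

Let $\mathcal E$ be the event that $|U_i(n)-(nv^\star-R_i(n))|\le\beta_i(n)$ for all $i$ and $n$. It depends only on the runs.

**Lemma A.1.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* The expression inside the absolute value is a martingale in $n$. Given the past and the current policy, its increment lies in an interval of length one. By the Azuma–Hoeffding inequality, the bound fails for a given $i$ and $n\ge1$ with probability at most

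$$2e^{-2\beta_i(n)^2/n}=\frac{w_i\delta}{n(n+1)}.$$

These probabilities sum to $\delta$. ∎

**Lemma A.2.** *On $\mathcal E$, we have $\hat v_t\le v^\star$ and*

$$v^\star-\hat v_t\le\frac{R_g(n)+2\beta_g(n)}n\qquad\text{for all }g\text{ and }1\le n\le n^g_t.\tag{4}$$

*Moreover, for all $v\le v^\star$, all $i$ and all $n\ge0$,*

$$nv-U_i(n)\le R_i(n)+\beta_i(n),\tag{5}$$

$$R_i(n+1)\le1+n(v^\star-v)+\big(nv-U_i(n)\big)+\beta_i(n).\tag{6}$$

*Proof.* On $\mathcal E$,

$$nv^\star-R_i(n)-2\beta_i(n)\le U_i(n)-\beta_i(n)\le nv^\star-R_i(n).$$

The left inequality gives (4) and (5). The right one gives $\hat v_t\le v^\star$ and, together with $R_i(n+1)\le R_i(n)+1$, also (6). ∎

## B PROOFS FOR THE BALANCING ALGORITHM

**Lemma B.1.** *If every quorum has total weight at least $\kappa$, then $n^i_T\le w_i(T-1)/\kappa+1$.*

*Proof.* If $i=i_t$, then $n^j_{t-1}\ge w_jn^i_{t-1}/w_i$ for every $j\in Q_t$. Summing over $Q_t$ gives $t-1\ge\kappa\,n^i_{t-1}/w_i$. Apply this to the last round $t\le T$ in which $i$ is played. ∎

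**Lemma B.2.** *Assume $\mathcal E$. Fix $T$ and a quorum $G$, which may depend on the outcome, and let*

$$\Theta=\max_{g\in G}\frac{R_g(n^g_T)+\sigma\big(2\beta_g(n^g_T)+1\big)}{w_g}.$$

*Suppose $i=i_t$ for some $t\le T$, and write $n=n^i_{t-1}$. Then some $g\in G$ satisfies $n^g_{t-1}/w_g\ge n/w_i$, and*

$$R_i(n+1)\le w_i\Theta+(1-\sigma)\big(2\beta_i(n)+1\big)+n(v^\star-\hat v_{t-1}).\tag{7}$$

*Proof.* The quorums $G$ and $Q_t$ intersect, and any common member satisfies the first claim by step 3.

By (5) and the monotonicity of $R_g$ and $\beta_g$, every $g\in G$ has $\phi^g_t\le\Theta$. Step 2 then gives $\phi^i_t\le\Theta$, and hence

$$n\hat v_{t-1}-U_i(n)\le w_i\Theta+\beta_i(n)-\sigma\big(2\beta_i(n)+1\big).$$

Substituting this into (6) with $v=\hat v_{t-1}$ proves (7). ∎

**Proof of Theorem 3.1.** Lemma B.1 with $\kappa=k/M$ gives $n^i_T\le\lfloor(T-1)/k\rfloor+1=\lceil T/k\rceil$.

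Assume $\mathcal E$, and let $G$ consist of the $k$ learners with smallest $R_g(n^g_T)$, so that $w_i\Theta=\rho_T$. Since the weights are uniform, all $\beta_i$ equal one function $\beta$. Apply Lemma B.2 to the last round $t\le T$ in which $i$ is played. It provides $g\in G$ with $n^g_{t-1}\ge n$, so (4) gives

$$n(v^\star-\hat v_{t-1})\le R_g(n)+2\beta(n)\le\rho_T+2\beta(n).$$

This also holds for $n=0$. By (7) and (2),

$$R_i(n^i_T)\le2\rho_T+4\beta(n)+1\le2\rho_T+2\lambda_M\sqrt{n^i_T}.$$

The resulting bound is trivial for unplayed learners. Summing and using $\sum_i\sqrt{n^i_T}\le\sqrt{MT}$ gives the first bound on $\mathrm{Reg}(T)$.

For the second, if $T<k$ then at least $k$ learners are unplayed and $\rho_T=0$. Otherwise $\lceil T/k\rceil\le4T/M$, and so $\rho_T\le2d^{\mathcal Q}_T\sqrt{T/M}$. ∎

**Proof of Theorem 4.1.** Call copy $i$ good if $R_i(\lceil T/k\rceil)\le r_p(\lceil T/k\rceil)$. Copies are good independently with probability at least $p$. By the Chernoff bound, the good copies fail to be a majority with probability at most

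$$(4p(1-p))^{M/2}=e^{-MI(p)/2}\le\delta.$$

When they are a majority, $\rho_T\le r_p(\lceil T/k\rceil)$, and Theorem 3.1 gives the first bound. For $T\ge k$, the second follows from $r_p(n)\le d_p\sqrt n$ for $n\le T$ and $\lceil T/k\rceil\le4T/M$. For $T<k$, it follows from $\mathrm{Reg}(T)\le T\le\sqrt{MT}$. ∎

**Lemma B.3.** *In the setting of Lemma B.2, if $\sigma=1$ then $\mathrm{Reg}(T)\le2\Theta$.*

*Proof.* Consider the last round $t\le T$ in which $i$ is played. Take $g$ from Lemma B.2 and write $n'=n^g_{t-1}$. If $n\ge1$, then $n'\ge1$ and $n/n'\le w_i/w_g$, so by (4),

$$n(v^\star-\hat v_{t-1})\le\frac n{n'}\big(R_g(n')+2\beta_g(n')\big)\le w_i\Theta.$$

If $n=0$, the left side is zero. In both cases (7) gives $R_i(n^i_T)\le2w_i\Theta$, and the weights sum to one. ∎

**Lemma B.4.** *$\mathcal Q_{\rm seq}$ is a quorum system, and each quorum has weight at least $1/8$.*

*Proof.* Suppose disjoint sets $S,S'$ satisfy (3) with indices $j\le j'$. Disjointness gives $W_j(S')\le-W_j(S)\le-h_j$. This contradicts (3) for $S'$, whether $j<j'$ or $j=j'$.

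Every quorum $S$ has $W_0(S)>-h_0=-m_0/2$. It therefore contains more than a quarter of block $0$, whose total weight is $1/2$. ∎

**Proof of Theorem 4.3.** Let $\gamma=2p-1$, and let $J$ be the least $j\ge0$ with $\gamma^22^j\ge j+1$. Since $j+1\le2^{1+j/2}$, we have $J=O(\ln(2/\gamma))$. By minimality, $2^J\le2(J+1)/\gamma^2$. Thus

$$\bar M=m_J(J+1)(J+2)$$

has the stated order, and $w_i\ge1/\bar M$ for all $i\le m_J$. If $\bar M>T$, the claimed bound exceeds $T$, so assume $\bar M\le T$.

Let $S=\{i:d^i_T\le d_p\}$. Then $W_j(S)$ is a sum of $m_j$ independent signs, each with mean at least $\gamma$. Hoeffding's inequality gives

$$\mathbb P\big(W_j(S)\le\gamma m_j-h_j\big)\le e^{-h_j^2/(2m_j)}=e^{-m_0(j+1)/8}\le(\delta/2)^{j+1}.$$

With probability at least $1-2\delta$, the event $\mathcal E$ holds and $W_j(S)>\gamma m_j-h_j$ for all $j$. The choice of $J$ ensures $\gamma m_J\ge2h_J$, so $G=S\cap[m_J]$ then satisfies (3) with index $J$.

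Lemmas B.1 and B.4 give $n^g_T\le8w_gT+1$. Using (2), we obtain

$$\Theta\le(d_p+\lambda_{\bar M})\max_{g\in G}\frac{\sqrt{8w_gT+1}}{w_g}\le(d_p+\lambda_{\bar M})\sqrt{8\bar MT+\bar M^2}\le3(d_p+\lambda_{\bar M})\sqrt{\bar MT}.$$

Lemma B.3 completes the proof. ∎

## C PROOFS FOR THE PROBING ALGORITHM

Throughout this section we condition on the runs and assume $\mathcal E$. Fix a quorum $G$ attaining $d^{\mathcal Q}_T$, and let $D=d^{\mathcal Q}_T+\lambda_M$.

**Lemma C.1.** *With conditional probability at least $1-\delta$, the following hold in every completed phase:*

*(a) if $\hat d\ge D$, then $\mathcal T$ outputs $1$;*

*(b) if $\mathcal T$ outputs $1$, then some learner in $G$ has been played $h$ times.*

*Proof.* By Hoeffding's inequality, $\mathcal T$ errs with probability at most $e^{-L/18}\le\delta/(2P)$ on any input that is constant on some quorum.

Condition on the state at the start of a phase. Define $x_i=1$ if $nv-U_i(n)\le\hat d\sqrt n$ for all $n$ with $n_i\le n<h$, and $x_i=0$ otherwise. The vector $x$ is now fixed, and the phase answers every query according to $x$.

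For (a), note that $v\le v^\star$. By (5) and (2), we have $nv-U_g(n)\le D\sqrt n$ for all $g\in G$ and $n\le T$. If $\hat d\ge D$, then $x$ is all ones on $G$, so output $0$ is an error.

For (b), let $x'$ be $x$ with its coordinates in $G$ set to zero. Suppose $\mathcal T$ outputs $1$ on $x$ without reading a one in $G$. With the same randomness it then outputs $1$ on $x'$, which is an error. If instead it reads a one in $G$, that learner has been played $h$ times.

A union bound over these two errors and the $P$ phases proves the lemma. ∎

**Proof of Theorem 3.2.** Work on the event of Lemma C.1. The theorem is trivial if $D\ge\sqrt T$, so assume $D<\sqrt T$.

We first check that $P$ phases suffice. By (a), $\hat d$ doubles only when $\hat d<D$. Hence $\hat d\le2D$ throughout, and at most $\lceil\log_2T\rceil$ phases output $0$. By (b), a phase that outputs $1$ before $T$ rounds have been played has $h<T$, so there are at most $\lceil\log_2T\rceil$ of these too. All $T$ rounds are therefore played within the $P$ phases.

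Next, every phase satisfies

$$v^\star-v\le D\sqrt{2/h}.\tag{8}$$

This holds initially because $D\ge1$. When a phase outputs $1$, (b), (4) and (2) give $v^\star-\hat v\le D/\sqrt h$. The update sets $v=\hat v$ and at most doubles $h$, which preserves (8).

Finally, consider the last play of learner $i$, made when it had $n<h$ previous plays. Combining (6), (8) and the condition in step 1 yields

$$R_i(n^i_T)\le1+\sqrt2D\sqrt n+2D\sqrt n+\beta_i(n)\le5D\sqrt{n^i_T}.$$

At most $PL\,q(\mathcal Q)$ learners are ever played, and the Cauchy–Schwarz inequality gives the claim. ∎

## D PROOFS OF THE LOWER BOUNDS

Both lower bounds use the same construction. Given $d$, $B$ and $N$, let

$$\Delta=\frac{\Psi(d,B,N)}T\le\frac12,\qquad m=\Big\lfloor\max\Big\{\frac B\Delta,\frac TN\Big\}\Big\rfloor+1.$$

The environment is a multi-armed bandit with the following arms.

- Arm $a$ always pays $1/2$, and arm $b$ always pays $1/2-\Delta$.
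- Arm $c$ pays $1/2-\Delta$ in a *low* environment and $1/2+\Delta$ in a *high* one.
- A *signal arm* with parameter $s$ pays exactly $1/2$ with probability $s$, and otherwise pays a uniform element of $\{0,1\}$. Its mean is $1/2$ for every $s$.

Each base learner plays $a$ for $m-1$ steps and then plays its signal arm once. If it receives $1/2$, it *stays*, playing $a$ forever. Otherwise it *explores*, playing $b$ for $m$ steps and then $c$ forever. Let $A$ be the event that $c$ is not played in the first $T$ rounds.

**Lemma D.1.** *The construction has the following properties.*

*(a) Signal arms are played fewer than $N$ times in $T$ rounds.*

*(b) In a low environment, a run that stays has zero regret, and $\mathrm{Reg}(T)\le B$ implies $A$.*

*(c) In a high environment, a run that explores has coefficient at most $d$, and $A$ implies $\mathrm{Reg}(T)\ge\Psi(d,B,N)$.*

*Proof.* (a) Each signal takes $m$ plays of a distinct learner, and $T/m<N$.

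(b) Here $v^\star=1/2$, so staying costs nothing. Reaching $c$ takes $m$ plays of $b$, which cost $\Delta m>B$.

(c) Here $v^\star=1/2+\Delta$, so on $A$ every round costs at least $\Delta$. A run that explores has

$$R_i(n)\le2\Delta\min\{n,2m\}\le\sqrt{8\Delta^2m}\,\sqrt n.$$

Since $B/\Delta\ge1$, we have $m\le2\max\{B/\Delta,T/N\}$. By the definition of $\Psi$, it follows that $8\Delta^2m\le16\max\{\Delta B,\Delta^2T/N\}\le d^2$. ∎

**Proof of Theorem 3.3.** Take $N=q(\mathcal P,\mathcal Q)$. For $x\in\{0,1\}^M$, give learner $i$ its own signal arm with parameter $x_i$. Learner $i$ then stays if and only if $x_i=1$.

Define a query algorithm that simulates the meta-learner and reads $x_i$ when signal arm $i$ is played. It outputs $0$ as soon as $c$ is chosen, and $1$ if this does not happen within $T$ rounds. The simulation never uses the reward of $c$. Its probability of outputting $1$ therefore equals $\mathbb P(A)$ in both the low and the high environment for $x$.

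If $x$ is all ones on a member of $\mathcal P$, then $d^{\mathcal P}_T=0$ in the low environment. By the hypothesis and Lemma D.1(b), the algorithm outputs $1$ with probability at least $2/3$.

By Lemma D.1(a), the algorithm reads fewer than $q(\mathcal P,\mathcal Q)$ bits, so it must violate the other requirement of Definition 2.2. Hence some $x$ that is all zeros on a member of $\mathcal Q$ has $\mathbb P(A)>1/3$. By Lemma D.1(c), the high environment for this $x$ is the desired instance. ∎

**Proof of Corollary 3.4.** Let $u=\min\{q(\mathcal Q),T/(4B)\}$ and $d=2\sqrt{T/u}$, so that $\Psi(d,B,q(\mathcal Q))=T/2$. Apply Theorem 3.3 with $\mathcal P=\mathcal Q$. On the resulting instance, the lower bound and the assumed guarantee hold together with positive probability. Therefore

$$\frac T2\le\frac{2KT}{\sqrt u}+\frac T4,$$

which gives $K\ge\sqrt u/8$. ∎

**Proof of Theorem 4.2.** Let all copies use a single signal arm, and put $s=\max\{p,1/2\}$. Let $\mathbb P_0$ refer to the low environment with signal parameter $s$, and $\mathbb P_1$ to the high environment with parameter $1-s$.

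Under $\mathbb P_0$, a run stays with probability $s\ge p$. Thus $d_p=0$, and Lemma D.1(b) gives $\mathbb P_0(A^c)\le\delta$. Under $\mathbb P_1$, a run explores with probability $s$, so $d_p\le d$. By Lemma D.1(c), it remains to show that $\mathbb P_1(A)>\delta$.

In both environments, the indicator of $A$ is the same function of the meta-learner's randomness and the i.i.d. sequence of signal rewards. If $p\le1/2$, these have the same law under $\mathbb P_0$ and $\mathbb P_1$, so $\mathbb P_1(A)\ge1-\delta>\delta$.

If $p>1/2$, only the first $N-1$ signal rewards matter, by Lemma D.1(a). Let $\mu_0$ and $\mu_1$ be their joint laws. The two laws of a single signal have Hellinger affinity $2\sqrt{p(1-p)}$, and affinities multiply over independent coordinates. By the Cauchy–Schwarz inequality,

$$\mathbb P_0(A^c)+\mathbb P_1(A)\ge\sum_z\min\{\mu_0(z),\mu_1(z)\}\ge\frac12\Big(\sum_z\sqrt{\mu_0(z)\mu_1(z)}\Big)^2=\frac12e^{-(N-1)I(p)}.$$

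By the choice of $N$, the right side exceeds $2\delta$, and hence $\mathbb P_1(A)>\delta$. The bound on $K$ follows as in Corollary 3.4, with $N$ in place of $q(\mathcal Q)$. ∎
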